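# Robust BMI Optimization in Polynomial and Quasi-Polynomial Time under Dense Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust bilinear matrix inequality (BMI) optimization is considered with the usual goal of randomized algorithms: to find a point which is feasible with a prescribed probability and whose cost does not exceed the robust optimum, both up to a tolerance. We assume that the bilinear coefficients, including the nominally zero entries of each coefficient vector, carry uncertainty of a fixed relative size ρ. For uniformly sampled Euclidean balls, the goal is achieved in polynomial time, with no restriction on the number of decision variables. For uniformly sampled intervals, it is achieved in quasi-polynomial time. In both cases the robust optimum and the chance constrained optimum are NP-hard to compute. The exponents of the two running times are optimal up to constant factors under the randomized exponential time hypothesis and its gap version, respectively. For symmetric polytopes, under a concentration condition, upper and lower bounds are given in terms of the largest dimension of an approximately cross-polytopal section of the uncertainty set.

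## 1 Introduction

Many design problems for uncertain systems ask for the minimum of a linear cost under a parameter dependent BMI. Such a problem has two sources of difficulty: it has infinitely many constraints, and it is NP-hard even without uncertainty [2].

Randomization removes the first difficulty. For linear matrix inequalities (LMIs), the scenario approach [3] and the randomized ellipsoid method [4] find probabilistic solutions in polynomial time. For BMIs, polynomially many samples still suffice [5, 6], but a nonconvex program remains to be solved. Branch-and-bound methods [7, 8] solve it with worst case bounds which are exponential in the number of branching variables.

Wada and Fujisaki [1] combined sampling with branch-and-bound in order to understand how difficult robust BMI optimization is for randomized algorithms. They seek a solution whose cost lies between the chance constrained optimum and the robust optimum. They also point to NP-hardness as the obstacle to a reasonable running time.

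In this paper, we show that sufficiently rich uncertainty removes this obstacle. Let \(N\) be the size of the problem and let \(\rho\) be the relative size of the uncertainty in the bilinear coefficients, as defined in Section 2. For fixed accuracy parameters and fixed small \(\rho\), we obtain the following bounds, where ETH denotes the randomized exponential time hypothesis.

| Uncertainty | Running time | Lower bound |
|---|---|---|
| Euclidean balls, uniform sampling | \(N^{O(1/\rho^2)}\) | \(N^{\Omega(1/\rho^2)}\) under ETH |
| Intervals, uniform sampling | \(N^{O(\log N/\rho^2)}\) | \(N^{\Omega(\log N/\rho^2)}\) under Gap-ETH |
| Symmetric polytope \(U\), concentration margin \(\sigma\) | \(N^{O(d_U(\rho\sigma/64)\log N)}\) | 3-SAT with \(d_U(10\rho)\) variables |

Here \(d_U\), defined in (4), measures the largest approximate cross-polytope among the sections of \(U\). In the first two cases, both the robust optimum and the chance constrained optimum are NP-hard to compute. Thus a solution between them can be found efficiently although neither end can.

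The idea is that the probable values of an uncertain linear form fill a smaller set than its possible values. This gap is familiar in robust linear programming [9, 10]. We use it to pay for the error of replacing the bilinear terms by linear ones.

Enumerating a net and solving one convex problem per net point is a known approximation technique [11–13]. There the exponent grows as the permitted error decreases. Here the exponent depends on the uncertainty level, and the tolerance enters only through its logarithm. Our nets use known tools: the perceptron and Maurey arguments as in [14], and the counting of shattered sets in [15, 16], whose relation to cross-polytopes appears in [17]. Quasi-polynomial lower bounds for related bilinear problems were given in [18] by a different construction. To our knowledge, the reduction in Section 3 and the bounds in the table are new.

Section 2 states the problem and the uncertainty models. Section 3 gives the algorithm, Section 4 gives the lower bounds, and Section 5 contains concluding remarks.

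## 2 Problem Formulation

We consider
\[
\gamma^*=\min_{z=(x,y)\in Z} c^Tz\quad\text{s.t.}\quad F(z,\delta)\preceq0\quad\forall\delta\in\Delta,\tag{1}
\]
where \(x\in\mathbb R^n\) and \(Z\) is a polytope given by rational inequalities. We set \(\gamma^*=\infty\) if (1) is infeasible. The constraint is written as
\[
F(z,\delta)=L(z,Gx,\omega),\qquad L(z,s,\omega)=H(z,\omega)+\sum_{l=1}^M s_lE_l(y,\omega).\tag{2}
\]
The symmetric matrices \(H\) and \(E_l\) are affine in \(z\) and \(y\), respectively, and \(G\in\mathbb R^{M\times n}\) has rows \(g_l^T\). Every BMI has this form, with one row for each pair of a variable \(y_j\) and a matrix entry in which \(y_j\) multiplies \(x\).

The uncertain parameter is \(\delta=(G,\omega)\in\Delta=\mathcal G\times\Omega\), with a probability measure \(P\). The dependence on \(\omega\) may be any measurable one. We study three models for \(\mathcal G\). Nominal values are denoted by bars, all radii are positive, and \(\rho\in(0,1]\).

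**(E) Euclidean balls.** The rows of \(G\) are partitioned into arbitrary blocks \(G_b\). The set \(\mathcal G\) is the product of the balls \(\|G_b-\bar G_b\|_F\le r_b\), where \(r_b\ge\rho\|\bar G_b\|_F\). The matrix \(G\) is uniform on \(\mathcal G\).

**(I) Intervals.** The set \(\mathcal G\) is given by \(|g_{li}-\bar g_{li}|\le r_{li}\), where \(r_{li}\ge\rho\max_j\max\{|\bar g_{lj}|,r_{lj}\}\). The matrix \(G\) is uniform on \(\mathcal G\).

**(P) A polytope.** Let \(\|\cdot\|\) be a norm whose unit ball \(U\) is a polytope. Let \(\|\cdot\|_*\) be the dual norm, whose unit ball is given as a projection of a rational polytope. Each row is one block, and \(\mathcal G\) is given by \(g_l\in\bar g_l+r_lU\), where \(r_l\ge\rho\|\bar g_l\|\). For a given \(\sigma\in(0,1)\) and the level \(\alpha\) below, we assume
\[
P\{\|(G_b-\bar G_b)x\|_2\le(1-\sigma)r_b\|x\|_*\ \ \forall b\}\ge1-\alpha/2\qquad\forall x.\tag{3}
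\]
Any distribution satisfies (3) after the radii are enlarged by the factor \(1/(1-\sigma)\). No enlargement is made in (E) or (I).

For \(\eta\in(0,1]\), let \(d_U(\eta)\) be the largest \(d\) for which there are \(u_1,\dots,u_d\in U\) with
\[
\Big\|\sum_i a_iu_i\Big\|\ge\eta\sum_i|a_i|\qquad\forall a\in\mathbb R^d.\tag{4}
\]

The numerical example of [1], sampled uniformly, belongs to (I) with \(\rho=0.1\). Another instance of (2) is robust static output feedback with one input and an uncertain output matrix \(G^T\). The closed loop matrix is \(A(\omega)+b(\omega)(Gx)^T\), where \(x\) is the gain, and \(y\) collects the entries of the Lyapunov matrix.

For \(\varepsilon,\alpha,\beta\in(0,1)\), let \(V(z)=P\{\lambda_{\max}F(z,\delta)>\varepsilon\}\). We say that an algorithm *solves* (1) if, with probability at least \(1-\beta\), it returns \(\hat z\in Z\) with
\[
V(\hat z)\le\alpha,\qquad c^T\hat z\le\gamma^*+\varepsilon,\tag{5}
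\]
or correctly reports that (1) is infeasible. The cost in (5) is at least the chance constrained optimum \(\gamma_c=\inf\{c^Tz:z\in Z,\ V(z)\le\alpha\}\).

The size \(N\ge2\) bounds all dimensions and the bit length of the rational data. The coefficients of \(H\) and \(E_l\) are bounded by \(2^N\). We assume that a sample and its coefficients can be generated to any requested number of bits in polynomial time. Below, "poly" denotes a polynomial in \(N\), \(\log(1/\varepsilon)\) and \(\log(1/\alpha)\).

## 3 A Randomized Algorithm

### 3.1 Convex subproblems

Write \(\mathcal Gx=\{Gx:G\in\mathcal G\}\). Fix \(\kappa=2^{-\mathrm{poly}}\) such that a change of \(s\) by at most \(\kappa\) in each entry changes \(L\) by at most \(\varepsilon/8\) in norm, for all \(z\in Z\) and \(\omega\in\Omega\).

A *cell* is a pair of closed convex sets \(C\subseteq\mathbb R^n\) and \(Q\subseteq\mathbb R^M\) such that
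\[
P\{Gx\notin Q\}\le\alpha/2\qquad\forall x\in C.\tag{6}
\]
It *serves* \(x^*\) if \(C\) contains a ball of radius \(2^{-\mathrm{poly}}\) about \(x^*\) and
\[
Q\subseteq\mathcal Gx^*+[-\kappa,\kappa]^M.\tag{7}
\]
For all cells used below, separation from \(C\) and projection onto \(Q\) take polynomial time. Cells with empty \(C\) are discarded.

For a fixed cell, the constraint \(L(z,s,\omega)\preceq0\) for all \(s\in Q\) and \(\omega\in\Omega\) is convex in \(z\). We treat it by a randomized ellipsoid method as in [4], except that the distribution of \(s\) changes with the iterate.

**Algorithm 1** (search in a cell \((C,Q)\), with sample size \(K\))

Run the central cut ellipsoid method for \(T_0\) iterations in the affine hull of \(Z\), starting from a ball which contains \(Z\). At the center \(z=(x,y)\), proceed as follows.

1. If \(z\notin Z\) or \(x\notin C\), cut with a separating linear function.
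2. Otherwise draw \(K\) fresh samples \((G,\omega)\). For each, let \(s\) be the projection of \(Gx\) onto \(Q\). If \(v^TL(z,s,\omega)v>\varepsilon/2\) for some sample and unit vector \(v\), cut with \(v^TL(\cdot,s,\omega)v\).
3. Otherwise record \(z\) and cut with the objective function.

Cutting with \(f\) means keeping \(\{z':f(z')\le f(z)\}\). We stop if \(f\) is constant on \(Z\).

**Lemma 1** *For a suitable \(T_0=\mathrm{poly}\), the following statements hold.*

1. *In each iteration, a point with \(V(z)>\alpha\) is recorded with probability at most \(e^{-\alpha K/2}\).*
2. *If \(z^*=(x^*,y^*)\) is optimal for (1) and the cell serves \(x^*\), then a point of cost at most \(\gamma^*+\varepsilon\) is always recorded.*

*Proof:* 1. Suppose that \(x\in C\) and \(V(z)>\alpha\). By (6), a fresh sample satisfies both \(Gx\in Q\) and \(\lambda_{\max}F(z,\delta)>\varepsilon\) with probability greater than \(\alpha/2\). Such a sample causes a cut in Step 2.

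2. Robust feasibility of \(z^*\) and (7) give \(L(z^*,s,\omega)\preceq(\varepsilon/8)I\) for all \(s\in Q\) and \(\omega\in\Omega\). Let \(Z^*=z^*+\lambda(Z-z^*)\) with a sufficiently small \(\lambda=2^{-\mathrm{poly}}\). Every \(z'=(x',y')\in Z^*\) then satisfies
\[
x'\in C,\qquad c^Tz'\le\gamma^*+\varepsilon,\qquad L(z',s,\omega)\preceq(\varepsilon/4)I\quad\forall s\in Q,\ \omega\in\Omega.
\]
Suppose that no point of the required cost is recorded. Then each cutting function is strictly smaller on \(Z^*\) than at the current center. Hence the method does not stop early, and all ellipsoids contain \(Z^*\). This is impossible after polynomially many iterations, since \(Z^*\) has volume at least \(2^{-\mathrm{poly}}\) in the affine hull. ∎

The threshold \(\varepsilon/2\) has a margin on both sides in this proof. Thus polynomially many bits suffice in Step 2, as they do for the ellipsoid updates [19].

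### 3.2 Construction of cells

We need a small family of cells which serves every \(x^*\) in the projection of \(Z\). Choose \(\kappa_0=2^{-\mathrm{poly}}\) such that \(\|x\|_\infty\le2\kappa_0\) implies \(\mathcal Gx\subseteq[-\kappa/2,\kappa/2]^M\). The cell \(([-2\kappa_0,2\kappa_0]^n,[-\kappa/2,\kappa/2]^M)\) serves all \(x^*\) with \(\|x^*\|_\infty\le\kappa_0\). We may therefore assume that the norm of \(x^*\) lies between \(2^{-\mathrm{poly}}\) and \(2^{\mathrm{poly}}\).

We first treat (E) and (P). In (E), both \(\|\cdot\|\) and \(\|\cdot\|_*\) mean the Euclidean norm. A finite set \(\mathcal S\subset\mathbb R^M\) is an *\(\eta\)-cover* if, for every \(x\) with \(\|x\|_*\le1\), some \(s\in\mathcal S\) satisfies \(|\bar g_l^Tx-s_l|\le\eta\|\bar g_l\|\) for all \(l\). The next lemma is proved in the Appendix.

**Lemma 2** *For rational \(\eta\in(0,1)\), an \(\eta\)-cover can be constructed whose size, and whose construction time up to a polynomial factor, is bounded by*

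1. *\((2M+1)^{4/\eta^2}\) in (E);*
2. *\((O(1)/\eta)^n\) in (E);*
3. *\(\exp O\big(d_U(\eta/4)\log^2(2M/\eta)\big)\) in (P).*

**Lemma 3** *In (E) or (P), suppose that (3) holds, and let \(\mathcal S\) be a \((\rho\sigma/16)\)-cover. Then \(|\mathcal S|\sigma^{-1}\mathrm{poly}\) cells can be listed which serve every \(x^*\).*

*Proof:* Let \(t\) range over the numbers \(2^i(1+j\sigma/8)\), with integers \(|i|\le\mathrm{poly}\) and \(0\le j\le8/\sigma\). For each \(t\) and \(\bar s\in2t\mathcal S\), define
\[
\begin{aligned}
C&=\{x:\|x\|_*\le(1+\sigma/4)t,\ \ \|\bar G_bx-\bar s_b\|_2\le\sigma r_bt/4\ \ \forall b\},\\
Q&=\{s:\|s_b-\bar s_b\|_2\le(1-\sigma/8)r_bt\ \ \forall b\}.
\end{aligned}
\]
Since \((1-\sigma)(1+\sigma/4)+\sigma/4\le1-\sigma/2\), condition (3) implies (6).

Given \(x^*\), choose \(t\) with \(t\le\|x^*\|_*\le(1+\sigma/8)t\). Applying the cover to \(x^*/(2t)\) gives \(\bar s\) with \(\|\bar G_bx^*-\bar s_b\|_2\le\sigma r_bt/8\) for all \(b\). Thus \(x^*\) satisfies each inequality of \(C\) with a margin \(2^{-\mathrm{poly}}\). The set \(\mathcal Gx^*\) is the product of the balls with centers \(\bar G_bx^*\) and radii \(r_b\|x^*\|_*\), so it contains \(Q\). ∎

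In (E), condition (3) follows from the uniform distribution.

**Lemma 4** *In (E), condition (3) holds whenever \(8\sigma\le(\alpha/(2M))^{4/n}\).*

*Proof:* Let \(D\) be uniform on the unit Frobenius ball of \(\mathbb R^{m\times n}\). By rotation invariance and a union bound over the blocks, it suffices to show that the first column of \(D\) has norm greater than \(1-\sigma\) with probability at most \(m(8\sigma)^{n/4}\).

For \(n=1\), this probability is \(1-(1-\sigma)^m\le m\sigma\). For \(n\ge2\), the event forces the other columns \(W\) to satisfy \(\|W\|_F^2\le2\sigma\). They have dimension \(q=m(n-1)\) and density proportional to \((1-\|W\|_F^2)^{m/2}\). Comparison with the ball \(\|W\|_F^2\le1/2\) bounds the probability by
\[
2^{m/2}(4\sigma)^{q/2}\le(8\sigma)^{q/2}\le(8\sigma)^{n/4}.\qquad∎
\]

Intervals need another argument. If one entry of \(x\) dominates, then the probable values of \(g_l^Tx\) fill almost the whole set of possible values. We therefore approximate the large entries accurately, and show that the gap always pays for the remaining ones.

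**Lemma 5** *In (I), one can list \((N/(\alpha\rho))^{O(\rho^{-2}\log(N/\alpha))}\,\mathrm{poly}\) cells which serve every \(x^*\).*

*Proof:* Rescale the rows and the matrices \(E_l\) so that \(|\bar g_{li}|\le1\) and \(\rho\le r_{li}\le1\). Let \(r_l=(r_{li})_i\), and let \(|x|\) be the entrywise absolute value. Set \(\alpha'=\alpha/(2M)\) and \(h=\lceil8\ln(2/\alpha')\rceil\). For \(u\ge0\) and an index \(k\), define
\[
\psi(u)=\max\Big\{\sum_iw_i:\ 0\le w\le u,\ \ hw_i\le\sum_jw_j\ \ \forall i\Big\},\qquad
\nu_k(u)=\frac{\psi(u)}8+\frac{\alpha'u_k}4.
\]
Both functions are concave and nondecreasing.

Fix a row \(l\). The variables \(\xi_i=1-|g_{li}-\bar g_{li}|/r_{li}\) are independent and uniform on \([0,1]\). A maximizer \(w\) in \(\psi(u)\) satisfies \(\sum_iw_i^2\le\psi(u)^2/h\). Hoeffding's inequality therefore gives
\[
P\Big\{\sum_iw_i\xi_i<\psi(u)/4\Big\}\le e^{-h/8}\le\alpha'/2.
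\]
Also \(P\{\xi_k<\alpha'/2\}=\alpha'/2\). Outside these two events, \(\sum_iu_i\xi_i\ge\nu_k(u)\). For \(|x|\le u\), this implies
\[
|(g_l-\bar g_l)^Tx|\le\sum_ir_{li}u_i(1-\xi_i)\le r_l^Tu-\rho\nu_k(u).
\]
Consequently, any box \(Q=\prod_l[\bar s_l-q_l,\bar s_l+q_l]\) forms a cell with
\[
C=\{x:\exists u\ge|x|,\ \ |\bar g_l^Tx-\bar s_l|+r_l^Tu-\rho\nu_k(u)\le q_l\ \ \forall l\}.\tag{8}
\]
This set is a projection of a polyhedron of polynomial size.

Now take \(x^*\). Let \(k\) index its largest entry in absolute value, set \(\nu=\nu_k(|x^*|)\), and let \(\tau\) be the power of two in \((\rho\nu/16,\rho\nu/8]\). Call the entries other than the \(h\) largest the tail, and let \(\mu\) be their absolute sum. Truncating \(|x^*|\) at its \(h\)-th largest entry shows that \(\mu\le\psi(|x^*|)\); if \(n\le h\), then \(\mu=0\). Hence \(\mu\le128\tau/\rho\).

If \(\mu>0\), draw \(T\) independent tail indices with probabilities \(|x_i^*|/\mu\). Replace the tail by the sum of the corresponding vectors \((\mu/T)\operatorname{sign}(x_i^*)e_i\), and call the result \(\tilde x\). If \(\mu=0\), take \(\tilde x=x^*\). Each of the \(2M\) errors
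\[
\bar g_l^T(\tilde x-x^*),\qquad r_l^T(|\tilde x|-|x^*|)
\]
has mean zero, and exceeds \(\tau/2\) in absolute value with probability at most \(2\exp(-T\tau^2/(8\mu^2))\). For some \(T=O(\rho^{-2}\log2M)\), there is thus an outcome in which all errors are at most \(\tau/2\). After rounding \(\tilde x\) to multiples of \(\tau/n\), they are at most \(\tau\).

Set \(\bar s=\bar G\tilde x\) and \(q_l=r_l^T|\tilde x|-2\tau\). Then
\[
|\bar s_l-\bar g_l^Tx^*|\le\tau,\qquad r_l^T|x^*|-3\tau\le q_l\le r_l^T|x^*|-\tau,
\]
so \(Q\subseteq\mathcal Gx^*\). Since \(\rho\nu\ge8\tau\), the pair \((x,u)=(x^*,|x^*|)\) satisfies (8) with margin \(4\tau\). Increasing each \(u_i\) by \(2\tau/n\) shows that \(C\) contains every \(x\) with \(\|x-x^*\|_\infty\le2\tau/n\).

It remains to count the triples \((k,\tau,\tilde x)\). There are polynomially many pairs \((k,\tau)\). The vector \(\tilde x\) has at most \(h+T\) nonzero entries. Since \(\|x^*\|_1\le4n\nu/\alpha'\le64n\tau/(\rho\alpha')\), each entry has \(O(n^2/(\rho\alpha'))\) possible values. Listing all these triples proves the lemma. ∎

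### 3.3 The algorithm and its complexity

**Algorithm 2**

1. List the cells of Section 3.2, and let \(J\) be their number.
2. Run Algorithm 1 on each cell with \(K=\lceil(2/\alpha)\ln(JT_0/\beta)\rceil\).
3. Return the recorded point of least cost. If there is none, report infeasibility.

**Theorem 1** *Algorithm 2 solves (1). Up to a polynomial factor in \(N\), \(1/\alpha\), \(\log(1/\varepsilon)\) and \(\log(1/\beta)\), its running time is*

1. *\((N/\alpha)^{O(1/\rho^2)}\) in (E);*
2. *\((N/(\alpha\rho))^{O(\rho^{-2}\log(N/\alpha))}\) in (I);*
3. *\(\exp O\big(d_U(\rho\sigma/64)\log^2(N/(\rho\sigma))\big)\) in (P).*

*All implied constants are absolute.*

*Proof:* By Lemma 1 and a union bound, all recorded points satisfy \(V\le\alpha\) with probability at least \(1-\beta\). If (1) is feasible, its feasible set is compact, and some cell serves an optimal \(x^*\). Hence a point of cost at most \(\gamma^*+\varepsilon\) is recorded.

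Statement 2 follows from Lemma 5, and statement 3 from Lemmas 2 and 3. For statement 1, let \(\sigma\) be the largest power of two which is at most \(1/16\) and satisfies the condition of Lemma 4. If \(\sigma=1/16\), the first cover of Lemma 2 has size \((2M+1)^{O(1/\rho^2)}\). Otherwise \(n<4\log_2(2M/\alpha)\) and \(\sigma^{-1}\le16(2M/\alpha)^{4/n}\). The second cover then has size at most
\[
(O(1)/\rho)^n(2M/\alpha)^4=(2M/\alpha)^{O(\log(2/\rho))}.
\]
Lemma 3 gives the claimed bound in both cases. ∎

## 4 Lower Bounds

Throughout this section, \(\varepsilon=\alpha=\beta=0.01\), the number \(\rho\) is rational, and there is no parameter \(\omega\). Several scalar constraints are read as one diagonal BMI.

### 4.1 The two optimal values

We first show that Theorem 1 is not explained by either optimal value being easy to compute.

**Proposition 1** *In each of (E) and (I) with \(\rho=0.1\), it is NP-hard to approximate \(\gamma^*\) within \(1/20\). The same holds for \(\gamma_c\).*

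*Proof:* Take a 3-CNF formula with \(v\) variables. Let \(y\in[0,1]^v\), and require that the literals of each clause, written as \(y_i\) or \(1-y_i\), sum to at least one. The minimum \(\gamma_0\) of \(\max_i(y_i-y_i^2)\) is zero if the formula is satisfiable. Otherwise it is at least \(2/9\), since a smaller value allows rounding to a satisfying assignment.

Minimize a further variable \(\gamma\in[-1,1]\) subject to \(x_i=y_i\) and \(y_i-y_ig_i^Tx\le\gamma\). Here \(\bar g_i=e_i\), each row is a block, and all radii are \(\rho\).

For \(\gamma^*\), add an entry \(x_0\) to \(x\) and add \(-\rho vy_i\) to the \(i\)-th left-hand side. In (E), impose \(x_0=v\), so that \(v\le\|x\|_2\le v+1/2\). In (I), impose \(x_0=v-\sum_iy_i\), so that \(\|x\|_1=v\). In both cases \(|\gamma^*-\gamma_0|\le1/20\).

For \(\gamma_c\), let \(R=400v^2\). In (E), pad \(x\) with zeros to dimension \(R\). In (I), replace \(x_i\) by \(R\) entries equal to \(y_i/R\), and let \(\bar g_i\) be their indicator vector. Each \((g_i-\bar g_i)^Tx\) now has variance at most \(\rho^2v/R\). By Chebyshev's inequality, all of them are at most \(1/20\) in absolute value with probability at least \(0.99\). Hence \(|\gamma_c+\varepsilon-\gamma_0|\le1/20\).

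Either approximation determines \(\gamma_0\) within \(1/10\), which decides the formula. ∎

### 4.2 Optimality of the running times

ETH [20], in its randomized form, states that for some \(c_0>0\) no randomized algorithm decides 3-CNF formulas with \(m\) clauses in time \(O(2^{c_0m})\). Gap-ETH [21, 22] states that, for some \(\zeta\in(0,1/4)\), this remains true under the promise that either the formula is satisfiable or every assignment violates at least \(4\zeta m\) clauses. We may take \(\zeta\) rational.

**Theorem 2** *The following statements hold.*

1. *Under ETH, there is \(c_1>0\) such that, for every fixed \(\rho\le0.1\), no algorithm solves all problems in (E) in time \(O(N^{c_1/\rho^2})\).*
2. *Under Gap-ETH, there are \(c_2,\rho_0>0\) such that, for every fixed \(\rho\le\rho_0\), no algorithm solves all problems in (I) in time \(O(N^{c_2\log N/\rho^2})\). This holds even for scalar \(F\).*
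3. *Given \(U\), rational \(u_1,\dots,u_d\in U\) satisfying (4) with \(\eta=10\rho\), and a 3-CNF formula with \(d\) variables, one can construct in polynomial time a problem in (P) with this \(U\) and \(\rho\) whose solution decides the formula.*

*Proof:* We use the zero objective. A satisfiable formula will give a feasible problem (1). A negative instance will give \(\lambda_{\max}F(z,\delta)>\varepsilon\) for all \(z\in Z\) and \(\delta\in\Delta\). An algorithm which solves (1) distinguishes these cases.

For statements 1 and 2, divide the clauses into \(T\) groups of size at most \(b=\lceil m/T\rceil\). Let \(x_t\) be a probability vector on the satisfying assignments of the variables of group \(t\), and let \(x=(x_1,\dots,x_T)\). Then \(n\le T8^b\). In \(Z\), require that each Boolean variable has the same marginal probability in all groups containing it.

Round these marginals to an assignment. If \(\|x_t\|_2^2>1/2\), then \(x_t\) has an entry greater than \(1/2\), so the rounded assignment satisfies group \(t\). Conversely, a satisfying assignment gives a point at which every \(x_t\) is a coordinate vector.

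1. Take \(T=\lfloor1/(100\rho^2)\rfloor\) and impose \(y=x\) in \(Z\). Let each row \(g_{t,a}\) range over the Euclidean ball of radius \(\rho\) about \(e_{t,a}\). The constraints are
\[
0.9-\sum_ay_{t,a}\,g_{t,a}^Tx\le0,\qquad t=1,\dots,T.
\]
The sum differs from \(\|x_t\|_2^2\) by at most \(\rho\sqrt T\le0.1\). Thus a satisfying assignment is robustly feasible. If all constraints hold within \(\varepsilon\) for some \(\delta\), then \(\|x_t\|_2^2\ge0.79\) for all \(t\), and the formula is satisfiable. For large \(m\) we have \(\log N=O(\rho^2m)\), which proves the statement.

2. Set \(a=40\rho/\zeta\), and choose \(\rho_0\) so that \(a^2\le\zeta/4\). Take \(T=\lceil\sqrt m/\rho\rceil\), with \(m\) large enough that \(Tb\le2m\). In a negative instance, the rounded assignment fails in at least \(2\zeta T\) groups. Hence every admissible \(x\) satisfies
\[
\|x\|_2^2\le(1-\zeta)T.\tag{9}
\]
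We detect (9) through the upper tail of \(g^Tx\), where \(g\) is uniform on \(\{-1,1\}^n\). Let \(\theta\) be the largest power of two not exceeding \(\exp(-Ta^2(1+a^2)/2)\).

If \(x\) comes from a satisfying assignment, then \(g^Tx\) is a sum of \(T\) independent signs. Its large deviation rate at \(aT\) is
\[
\sum_{j\ge1}\frac{a^{2j}}{2j(2j-1)}<\frac{a^2(1+a^2)}2.
\]
By Cramér's theorem, \(\Pr\{g^Tx\ge aT\}\ge2\theta\) for large \(T\). If instead (9) holds, then Hoeffding's inequality and \(a-4\rho=a(1-\zeta/10)\) give, for large \(T\),
\[
\Pr\{g^Tx>(a-4\rho)T\}\le\exp\big(-Ta^2(1+\zeta/2)/2\big)\le\rho\theta/2.
\]

Draw independent sign vectors \(\bar g_1,\dots,\bar g_M\). By the Vapnik–Chervonenkis theorem [23], some \(M\) polynomial in \(n\) and \(1/(\rho\theta)\) ensures, with probability at least \(0.99\), that the empirical probability of every halfspace is within \(\rho\theta/2\) of its true probability. Assume this event. Give all entries the radius \(\rho\), include \(\sum_ly_l=1\) and \(0\le y_l\le1/(\theta M)\) in \(Z\), and impose the single constraint
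\[
(a-\rho)T-\sum_ly_l\,g_l^Tx\le0.\tag{10}
\]
Since \(\|x\|_1=T\), the uncertainty changes the sum by at most \(\rho T\).

For a satisfying assignment, at least \(\theta M\) rows have \(\bar g_l^Tx\ge aT\). Taking \(y\) uniform on these rows makes (10) robustly feasible.

In a negative instance, the rows with \(\bar g_l^Tx>(a-4\rho)T\) receive total weight at most \(\rho\), and every row has \(\bar g_l^Tx\le T\). The sum in (10) is therefore at most \((a-2\rho)T\) for every \(\delta\). Thus (10) is violated by at least \(\rho T>\varepsilon\).

Finally, \(\log N=O(b+a^2T+\log m)=O(\rho\sqrt m)\) for large \(m\), with a constant depending only on \(\zeta\). The stated running time would be \(2^{O(c_2m)}\), which contradicts Gap-ETH for small \(c_2\).

3. Define \(Z\) by \(\|x\|_*\le1\), \(u_i^Tx=10\rho y_i\) and \(|y_i|\le1\). Require also that the literals \(\pm y_i\) of each clause sum to at least \(-1\). The auxiliary variables describing the dual ball are appended to \(y\). By (4) and the Hahn–Banach theorem, every satisfying assignment \(y\in\{-1,1\}^d\) extends to a point of \(Z\).

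Let \(g_i\in u_i+\rho U\), with any distribution satisfying (3), and impose
\[
0.9-y_i\,g_i^Tx/(10\rho)\le0,\qquad i=1,\dots,d.
\]
The bilinear term differs from \(y_i^2\) by at most \(0.1\). Hence a satisfying assignment is robustly feasible. If the constraints hold within \(\varepsilon\) for some \(\delta\), then all \(|y_i|>1/3\), and the signs of the \(y_i\) satisfy every clause. ∎

The two theorems identify the polytopes which permit quasi-polynomial time.

**Corollary 1** *Assume that 3-SAT with \(v\) variables requires circuits of size \(2^{\Omega(v)}\) for all large \(v\). Fix \(\rho\le1/40\) and \(\sigma\), and let \(U_n\subset\mathbb R^n\) be polytopes as in (P) with descriptions of size polynomial in \(n\). The problems in (P) with these polytopes can be solved in quasi-polynomial time if and only if \(d_{U_n}(1/2)\le(\log n)^{O(1)}\).*

*Proof:* James's blocking argument [24] gives \(d_U(\eta^2)<(d_U(\eta)+1)^2\). Indeed, divide \(k^2\) vectors satisfying (4) with constant \(\eta^2\) into \(k\) groups of size \(k\). Either one group has constant \(\eta\), or each group has a combination \(v_j\) with absolute coefficient sum one and \(\|v_j\|<\eta\). In the second case, the \(k\) vectors \(v_j/\eta\) lie in \(U\) and have constant \(\eta\).

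Iterating this inequality bounds \(d_U(\rho\sigma/64)\) by a fixed polynomial in \(d_U(1/2)\). Theorem 1 now proves sufficiency.

For necessity, approximate vectors attaining \(d_{U_n}(1/2)\), within \(1/4\) in norm, by rational points of \(U_n\) of polynomial bit length. These satisfy (4) with \(\eta=1/4\ge10\rho\). By Theorem 2, after amplifying the success probability and fixing the random bits, a quasi-polynomial algorithm gives circuits of size \(\exp((\log n)^{O(1)})\) for 3-SAT with \(d_{U_n}(1/2)\) variables. The assumption forces this number to be polylogarithmic. ∎

As an example, consider the budget set \(U=\{u:\|u\|_\infty\le1,\ \|u\|_1\le\Gamma\}\) of [10], with an integer \(1\le\Gamma\le n\). Disjoint indicator vectors show that \(d_U(\eta)\ge\lfloor n/\Gamma\rfloor\). Averaging (4) over random signs gives \(\eta d\le\sqrt{2d\ln2n}+\sqrt{nd/\Gamma}\), so \(d_U(\eta)=O(\eta^{-2}(n/\Gamma+\log n))\). Under (3), the effective number of nonconvex variables is therefore \(n/\Gamma\), up to logarithmic factors.

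## 5 Concluding Remarks

We have shown that probabilistic solutions of robust BMI optimization can be found in polynomial time for Euclidean uncertainty and in quasi-polynomial time for interval uncertainty, provided that the uncertainty is dense, uniformly sampled, and of fixed relative size. The exponents are optimal up to constant factors under ETH and Gap-ETH. For polytopes satisfying (3), the difficulty is governed by \(d_U\).

The density assumption cannot simply be dropped. If nominally zero coefficients are exact, the third construction of Theorem 2, with \(x=y\), \(g_i\in[0.9,1.1]e_i\) and constraints \(0.9-y_ig_i^Tx\le0\), shows that the problem remains NP-hard. The constants in our exponents are also large, so the results classify complexity and do not yet give a practical solver.

## References

[1] T. Wada and Y. Fujisaki, A randomized algorithm for robust BMI optimization.

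[2] O. Toker and H. Özbay, On the NP-hardness of solving bilinear matrix inequalities and simultaneous stabilization with static output feedback, *Proc. American Control Conference*, 1995.

[3] G. C. Calafiore and M. C. Campi, The scenario approach to robust control design, *IEEE Trans. Automatic Control*, 51, 2006.

[4] Y. Oishi, Polynomial-time algorithms for probabilistic solutions of parameter-dependent linear matrix inequalities, *Automatica*, 43, 2007.

[5] T. Alamo, R. Tempo and E. F. Camacho, Randomized strategies for probabilistic solutions of uncertain feasibility and optimization problems, *IEEE Trans. Automatic Control*, 54, 2009.

[6] M. Chamanbaz, F. Dabbene, R. Tempo, V. Venkataramanan and Q.-G. Wang, A statistical learning theory approach for uncertain linear and bilinear matrix inequalities, *Automatica*, 50, 2014.

[7] K.-C. Goh, M. G. Safonov and G. P. Papavassilopoulos, Global optimization for the biaffine matrix inequality problem, *J. Global Optimization*, 7, 1995.

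[8] H. D. Tuan and P. Apkarian, Low nonconvexity-rank bilinear matrix inequalities: algorithms and applications in robust controller and structure designs, *IEEE Trans. Automatic Control*, 45, 2000.

[9] A. Ben-Tal and A. Nemirovski, Robust solutions of linear programming problems contaminated with uncertain data, *Mathematical Programming*, 88, 2000.

[10] D. Bertsimas and M. Sim, The price of robustness, *Operations Research*, 52, 2004.

[11] R. J. Lipton, E. Markakis and A. Mehta, Playing large games using simple strategies, *Proc. ACM EC*, 2003.

[12] F. G. S. L. Brandão and A. W. Harrow, Estimating operator norms using covering nets, arXiv:1509.05065, 2015.

[13] A. Deligkas, J. Fearnley, T. Melissourgos and P. G. Spirakis, Approximating the existential theory of the reals, *J. Computer and System Sciences*, 125, 2022.

[14] T. Zhang, Covering number bounds of certain regularized linear function classes, *J. Machine Learning Research*, 2, 2002.

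[15] N. Alon, S. Ben-David, N. Cesa-Bianchi and D. Haussler, Scale-sensitive dimensions, uniform convergence, and learnability, *J. ACM*, 44, 1997.

[16] N. Alon, S. Hanneke, R. Holzman and S. Moran, A theory of PAC learnability of partial concept classes, *Proc. FOCS*, 2021.

[17] S. Mendelson and G. Schechtman, The shattering dimension of sets of linear functionals, *Annals of Probability*, 32, 2004.

[18] S. Aaronson, R. Impagliazzo and D. Moshkovitz, AM with multiple Merlins, *Proc. CCC*, 2014.

[19] M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.

[20] R. Impagliazzo, R. Paturi and F. Zane, Which problems have strongly exponential complexity?, *J. Computer and System Sciences*, 63, 2001.

[21] I. Dinur, Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover, ECCC TR16-128, 2016.

[22] P. Manurangsi and P. Raghavendra, A birthday repetition theorem and complexity of approximating dense CSPs, *Proc. ICALP*, 2017.

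[23] V. N. Vapnik and A. Ya. Chervonenkis, On the uniform convergence of relative frequencies of events to their probabilities, *Theory of Probability and Its Applications*, 16, 1971.

[24] R. C. James, Uniformly non-square Banach spaces, *Annals of Mathematics*, 80, 1964.

## A Proof of Lemma 2

Rows with \(\bar g_l=0\) are given the value \(s_l=0\) and are otherwise ignored.

1. Scale each row to a rational vector \(a_l\) with \(1/2\le\|a_l\|_2\le1\). Given \(\|x\|_2\le1\), start from \(w=0\). While \(|a_l^T(x-w)|>\eta/2\) for some \(l\), add \((\eta/2)\operatorname{sign}(a_l^T(x-w))a_l\) to \(w\). Each step decreases \(\|x-w\|_2^2\) by more than \(\eta^2/4\). Hence the vectors \(\bar Gw\), where \(w\) is a sum of at most \(4/\eta^2\) terms \(\pm(\eta/2)a_l\), form an \(\eta\)-cover.

2. Let \(w\) range over the points of \((\eta/\lceil\sqrt n\rceil)\mathbb Z^n\) in the ball of radius two. A volume comparison bounds their number by \((O(1)/\eta)^n\), and they can be enumerated coordinate by coordinate. The vectors \(\bar Gw\) form an \(\eta\)-cover.

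3. We adapt the halving argument of [16]. Set \(a_l=\bar g_l/\|\bar g_l\|\), \(d=d_U(\eta/4)\) and \(t_j=j\eta/2\). Let \(B=O(1/\eta)\) be the number of intervals \([t_j,t_{j+1}]\) which meet \([-1,1]\).

Consider a pair consisting of a set \(A\) of rows and an interval index \(j(l)\) for each \(l\in A\). A subset \(D\) of the dual unit ball *shatters* this pair if, for every \(\chi\in\{-1,1\}^A\), some \(x_\chi\in D\) satisfies
\[
a_l^Tx_\chi\ge t_{j(l)+1}\ \text{ if }\chi_l=1,\qquad a_l^Tx_\chi\le t_{j(l)}\ \text{ if }\chi_l=-1.
\]
Given real coefficients \(\lambda_l\), let \(\chi\) be their signs and evaluate \(\sum_l\lambda_la_l\) at \((x_\chi-x_{-\chi})/2\). This gives \(\|\sum_l\lambda_la_l\|\ge(\eta/4)\sum_l|\lambda_l|\), so \(|A|\le d\).

Let \(\Phi(D)\) be the number of shattered pairs, including the empty pair. For nonempty \(D\), we have \(1\le\Phi(D)\le(MB+1)^d\). If \(D\) is cut out of the dual ball by linear inequalities, then \(\Phi(D)\) is computed by \((2MB)^{O(d)}\) linear programs, examining the sets \(A\) in order of size.

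Fix a row \(l\), and let \(D_j=\{x\in D:t_j\le a_l^Tx\le t_{j+1}\}\). For \(j'\ge j+2\), we claim that
\[
\Phi(D)\ge\Phi(D_j)+\Phi(D_{j'}).
\]
A pair shattered by either subset is shattered by \(D\). A pair shattered by both cannot contain \(l\). Adding \(l\) with index \(j+1\) gives a further pair, which is shattered by \(D\) and by neither subset. This proves the claim.

Thus at most two indices satisfy \(\Phi(D_j)>\Phi(D)/2\), and if there are two, they are adjacent. Merge the corresponding sets into one child of \(D\), called heavy. Every other nonempty \(D_j\) is a light child.

Starting from the dual unit ball, branch in this way on \(l=1,\dots,M\). A path has at most \(d\log_2(MB+1)\) light steps. Its leaf is determined by the rows and interval indices of these steps. Hence there are at most \((MB+1)^{d\log_2(MB+1)}\) leaves. On each leaf, every \(a_l^Tx\) lies in an interval of length at most \(\eta\). The midpoints of these intervals, multiplied by \(\|\bar g_l\|\), give the required cover. ∎
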